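# Non-intersecting Brownian bridges beyond the flat geometry: sharp bounds for few-body Langevin equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grela, Majumdar and Schehr showed that $N$ vicious Brownian bridges with equally spaced final points obey a Langevin equation with pair forces. We determine how far this can be extended to final points whose gaps are unequal but of bounded ratio. For the lower bounds we also assume bounded rescaled initial gaps, which is automatic when all endpoints lie in a fixed interval and the duration is fixed. Let $\mathcal E$ be the sum of the squared second differences of the final points, in units of the smallest gap. We prove that the best Langevin equation with pair forces has a relative entropy error of exact order $\mathcal E$, and that the best total variation error is of exact order $\min(1,\sqrt{\mathcal E})$, uniformly in $N$. Pair forces are therefore exact only for flat final points, but are asymptotically exact for smooth profiles with comparable gaps. When $\mathcal E$ is of order $N$, we prove that the best relative entropy with $k$-body forces is $Ne^{-\Theta(k)}$, for $k$ up to a small multiple of $N$. Forces coupling of order $\log N$ particles are then necessary and sufficient for a bounded relative entropy.

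## I. Introduction

A Brownian path can be steered to a point $b$ at time $t_f$ by adding the force $(b-x)/(t_f-t)$ to its Langevin equation. This produces bridges with the right weight and without rejection [1].

Grela, Majumdar and Schehr [2] found a many-body version. They considered $N$ vicious Brownian bridges (VBB) with diffusion constant $1/(2N)$, which go from $a_1<\dots<a_N$ to $b_1<\dots<b_N$ without meeting. For the flat final configuration $b_i=(i-1)/N$ they obtained

$$\frac{d\lambda_i}{dt}=-\frac{\lambda_i}{t_f-t}+\frac1{N(t_f-t)}\sum_{j\ne i}\frac{1}{1-e^{(\lambda_j-\lambda_i)/(t_f-t)}}+\frac{\xi_i(t)}{\sqrt N},\tag{1}$$

where the $\xi_i$ are independent unit white noises. Their derivation of a Burgers equation, and hence of the density, relies on the fact that (1) contains only pair forces. They asked what can be done for other endpoints.

In this paper we ask how well any equation of this type can generate the VBB when $b$ is not flat. Consider

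$$\frac{d\lambda_i}{dt}=v_i(\lambda,t)+\frac{\xi_i(t)}{\sqrt N},\qquad \lambda(0)=a .\tag{2}$$

We call $v$ a *$k$-body force* if each $v_i$ is a sum of Borel functions, each depending on $t$, on $\lambda_i$ and on at most $k-1$ other positions. These functions are otherwise arbitrary. They may depend on the labels and on $N,a,b,t_f$.

Let $\mathbb P$ be the law of the VBB on $[0,t_f)$. Define

$$H_k=\inf_{\mathbb Q}\int\ln\frac{d\mathbb P}{d\mathbb Q}\,d\mathbb P,\qquad V_k=\inf_{\mathbb Q}\|\mathbb P-\mathbb Q\|_{\rm TV},\tag{3}$$

where $\mathbb Q$ runs over the laws of weak solutions of (2) with a $k$-body force. The entropy is $+\infty$ unless $\mathbb P\ll\mathbb Q$. An exact rejection sampler that proposes paths from such a $\mathbb Q$ accepts with probability at most $e^{-H_k}$.

Let $N\ge3$ and $\delta=\min_i(b_{i+1}-b_i)$. We assume throughout that

$$b_{i+1}-b_i\le\Lambda\delta\quad\text{for all } i.\tag{4}$$

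For the lower bounds only, we also assume that

$$N\delta\,(a_{i+1}-a_i)\le A\,t_f\quad\text{for all } i.\tag{5}$$

If all endpoints lie in $[0,1]$, as in [2], then (5) holds with $A=2/t_f$. Everything turns out to be governed by the bending energy of the final points,

$$\mathcal E=\sum_{i=2}^{N-1}\kappa_i^2,\qquad \kappa_i=\frac{b_{i+1}-2b_i+b_{i-1}}{\delta}.\tag{6}$$

**Result 1 (pair forces).** *Under (4) and (5),*

$$c\,\mathcal E\le H_2\le C\,\mathcal E,\qquad c\min(1,\sqrt{\mathcal E})\le V_2\le C\min(1,\sqrt{\mathcal E}).\tag{7}$$

**Result 2 ($k$-body forces).** *Under (4), for all $k\ge2$,*

$$H_k\le C\,\mathcal E\,e^{-ck}.\tag{8}$$

*If moreover (5) holds and $\mathcal E\ge\varepsilon N$ with $\varepsilon>0$, then*

$$H_k\ge Ne^{-Ck}\qquad\text{for }2\le k\le cN.\tag{9}$$

Here and below $c$ and $C$ denote positive constants. In the upper bounds they depend only on $\Lambda$, and (5) is not needed. In the lower bounds they depend on $\Lambda$ and $A$, and in (9) also on $\varepsilon$.

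In particular, an exact equation with pair forces exists only if the $b_i$ are equally spaced. Three examples, with endpoints in $[0,1]$ and $t_f$ fixed, show the range of behaviours.

- **A smooth profile.** Let $b_i=B(i/N)$, where $B$ is $C^2$, not affine, and $B'>0$. Then $\mathcal E\asymp1/N$, so pair forces generate the whole $N$-particle trajectory with total variation error of order $N^{-1/2}$.
- **Two adjacent flat pieces of different densities.** Here $\mathcal E\asymp1$, and the error of every pair force stays bounded away from zero.
- **Dimerised final points.** Let the gaps alternate between $(1+\alpha)/N$ and $(1-\alpha)/N$, with $0<\alpha<1$ fixed. The limiting final density is the flat one of [2], but $\mathcal E\asymp N$. Rejection sampling from any equation with bounded $k$ takes exponential time. The least $k$ with $H_k\le1$ is of order $\log N$.

The exact force for general $b$ has long been known as the logarithmic gradient of a determinant [3,4]. The equally spaced case continues to be studied through Brownian motion on $GL_N(\mathbb C)$ [5]. For non-flat boundary data, Aggarwal and Huang obtained concentration and local statistics under smoothness assumptions [6], and Floater recently bounded the size of the determinant [7]. Lacker and coauthors studied optimal entropy approximations by *independent* particles, using log-concavity [8]. We know of no earlier estimate of $H_k$ or $V_k$ for non-flat final points.

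In Section II we expand the exact force over intervals of labels. Section III constructs the forces that achieve the upper bounds, and Section IV proves the lower bounds. Section V discusses related models and Section VI concludes. Five technical derivations are placed in the appendices.

## II. The exact force and its expansion over intervals

### A. Mapping to drifted Brownian motions

We use a rescaled form of the change of variables of [2],

$$X_i=\frac{N\delta\,\lambda_i}{t_f-t},\qquad s=\frac{N\delta^2\,t}{t_f(t_f-t)}\in[0,\infty).\tag{10}$$

It turns free bridges into standard Brownian motions with drifts $b_i/\delta$, started at $N\delta a_i/t_f$. It preserves the class of $k$-body equations, and hence $H_k$ and $V_k$.

From now on $a$ and $b$ denote these new starting points and drifts. Thus $d_i=b_{i+1}-b_i\in[1,\Lambda]$ and $\kappa_i=d_i-d_{i-1}$, and (5) reads $a_{i+1}-a_i\le A$.

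Under $\mathbb P$ the motions are conditioned never to meet. Starting from $x$, this event has probability $e^{-b\cdot x}h(b,x)$, where $h(b,x)=\det(e^{b_ix_j})$ [3,4]. Hence $dX=u(X)\,ds+dW$, and the force $u$ and the density $\rho_s$ of $X(s)$ are

$$u=\nabla_x\ln h(b,x),\qquad \rho_s(x)\propto h(a/s,x)\,h(b,x)\,e^{-|x|^2/2s}\quad(x_1<\dots<x_N).\tag{11}$$

We write $\langle\cdot\rangle$ for averages under $\mathbb P$. With $\Delta$ the Vandermonde determinant, the Harish-Chandra–Itzykson–Zuber formula [9] gives, in any dimension $n$,

$$F(b,x):=\ln\frac{h(b,x)}{\Delta(b)\Delta(x)}=\text{const}+\ln\int_{U(n)}e^{{\rm Tr}\,({\rm diag}(x)\,U\,{\rm diag}(b)\,U^*)}dU .\tag{12}$$

So $F$ is smooth, symmetric and convex in $x\in\mathbb R^n$, with bounded gradient and Hessian.

If $\mathbb Q$ is the law of any weak solution of $dX=v\,ds+dW$ started at $a$, Girsanov theory [10, Theorems 2.1 and 2.3] gives

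$$\int\ln\frac{d\mathbb P}{d\mathbb Q}\,d\mathbb P\ \ge\ \frac12\int_0^\infty\langle|u-v|^2\rangle\,ds .\tag{13}$$

Conversely, if $u-v$ is bounded, the Girsanov transform of $\mathbb P$ is a weak solution for which equality holds.

### B. Fluctuations and mean spacings

The non-collision probability is the Gaussian measure of a translate of a convex set. By Prékopa's theorem, $h$ is therefore log-concave on ordered configurations, and $\rho_s$ is a Gaussian of variance $s$ times a log-concave function. The same is true after fixing any set of coordinates.

All these measures satisfy [11]

$${\rm Var}\,f\le s\,\langle|\nabla f|^2\rangle,\qquad \langle e^{t(g-\langle g\rangle)}\rangle\le e^{st^2/2}\quad\text{for 1-Lipschitz }g.\tag{14}$$

For Dyson-type processes this point of view was developed by Wu [12].

Let $\mu_j=\langle X_j(s)\rangle$ and $K=A+\Lambda+3$. We show in Appendix B that

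$$\mu_{j+1}-\mu_j\ge s\quad(s>0),\qquad\qquad \mu_{j+1}-\mu_j\le Ks\quad(s\ge1).\tag{15}$$

Only the second inequality uses (5).

### C. Expansion over intervals

Put $\eta=\pi/(4\Lambda)$, and let $b\in\mathbb R^n$ have gaps in $(0,\Lambda]$. In Appendix A we show that $F(b,\cdot)$ is holomorphic for $|{\rm Im}\,x|_\infty<\eta$. We also show that $M_{jm}=\partial_{x_j}\partial_{b_m}F$ satisfies $\sum_mM_{jm}=1$ and

$$\begin{aligned}&M_{jm}>0&&\text{for real }x,\\ &|M_{jm}|<3&&\text{for }|{\rm Im}\,x|_\infty<\eta/2,\\ &\textstyle\sum_m|M_{jm}|\le9&&\text{for }|{\rm Im}\,x|_\infty\le\eta/(4\ln(n+2)).\end{aligned}\tag{16}$$

For an interval of labels $I=[p,q]$ with $p<q$, we use the following notation:

- $h_I=h(b_I,x_I)$ and $F_I=F(b_I,x_I)$, with $h_\emptyset=1$;
- $r_I=x_q-x_p$ is the spatial length of $I$;
- $\bar d_I$ is the mean of $d_p,\dots,d_{q-1}$, and $o_I$ is their maximum minus their minimum.

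Note that $o_I\le\sum_{p<j<q}|\kappa_j|$.

Let $b^-=(b_p,\dots,b_{q-1})$, $b^+=(b_{p+1},\dots,b_q)$ and $x^\circ=(x_{p+1},\dots,x_{q-1})$. Define

$$\phi(y)=F\big(b^+,(x^\circ,y)\big)-F\big(b^-,(x^\circ,y)\big).$$

The Desnanot–Jacobi identity for the matrix $(e^{b_ix_j})_{i,j\in I}$ then reads

$$U_I:=\ln\frac{h_{[p,q]}\,h_{[p+1,q-1]}}{h_{[p,q-1]}\,h_{[p+1,q]}}=\ln\big(1-e^{-[\phi(x_q)-\phi(x_p)]}\big).\tag{17}$$

Interpolating linearly between $b^-$ and $b^+$ gives

$$\phi'(y)=\int_0^1dt\sum_m M_{ym}\big((1-t)b^-+tb^+,(x^\circ,y)\big)\,d_m ,\tag{18}$$

where the first index of $M$ refers to the variable $y$. By (16), at real points $\phi'$ is a weighted average of $d_p,\dots,d_{q-1}$. Hence $U_I=\ln(1-e^{-c_Ir_I})$, where $c_I$, the mean of $\phi'$ between $x_p$ and $x_q$, lies in $[1,\Lambda]$.

Summing (17) over all intervals telescopes to $\ln h=b\cdot x+\sum_IU_I$. Separating the pair part, we obtain

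$$\ln h=b\cdot x+\sum_{I}\ln\big(1-e^{-\bar d_Ir_I}\big)+\sum_{|I|\ge3}R_I,\qquad R_I=\int_{\bar d_I}^{c_I}\frac{r_I\,dz}{e^{zr_I}-1}.\tag{19}$$

The term $R_I$ depends only on $x_I$. For flat $b$ all the $R_I$ vanish and we recover (1).

We need the following bound. *Around any real $x_I$ with $x_p\le x_q$, the other coordinates being in any order, $R_I$ is holomorphic on the polydisc of radius $c/\ln|I|$, where it satisfies*

$$|R_I|\le C\,o_I\,e^{-{\rm Re}\,r_I/2}.\tag{20}$$

Indeed, (16) and (18) give $|\phi'-\bar d_I|\le9o_I$ for $|{\rm Im}\,x|_\infty\le c/\ln|I|$. After decreasing $c$, Cauchy's estimate on complex lines shows that $\phi'$ stays within $1/10$ of the segment $[1,\Lambda]$. Both statements pass to the average $c_I$. For $z$ within $1/10$ of $[1,\Lambda]$, and for $r$ close enough to $[0,\infty)$, we have $|r/(e^{zr}-1)|\le Ce^{-{\rm Re}\,r/2}$. This proves (20).

In particular $|\partial_iR_I|\le C|I|\,o_Ie^{-r_I/2}$ at real points. By (14) and (15), for $|I|\ge3$,

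$$\langle e^{-r_I}\rangle\le e^{-(|I|-1)s+s}\le e^{-|I|s/3}.$$

Let $Z_i(n)=\sum_{I\ni i,\,|I|>n}|\partial_iR_I|$, with $n\ge2$. At most $\nu$ intervals of size $\nu$ contain $i$, and each has $o_I\le\sum_{|j-i|<\nu}|\kappa_j|$. The triangle inequality gives

$$\sum_i\langle Z_i(n)^2\rangle\le C\mathcal E\Big(\sum_{\nu>n}\nu^3e^{-\nu s/6}\Big)^2\le C\mathcal E\,(1+s^{-8})\,e^{-ns/6}.\tag{21}$$

## III. Upper bounds

### A. Late times and reduction to a window

For $s\ge1$ we take for $v$ the gradient of (19) with all $R_I$ with $|I|>k$ deleted. This is a $k$-body force. By (21), its contribution to the integral in (13) is at most $C\mathcal Ee^{-k/6}$.

For $s\le1$ the particles may be dense, and long intervals matter. Let $J$ be an interval containing all labels within distance $n$ of $i$. Comparing (19) for the full system and for $J$ gives

$$u_i=\partial_iF_J+(\text{pair forces})+(\text{a remainder bounded by }Z_i(n)).\tag{22}$$

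We keep the pair forces and drop the remainder. It is then enough to approximate the bounded function $\partial_iF_J$.

Our approximations will be finite sums of few-body terms, each square integrable for $ds\otimes\rho_s$ on $0<s\le1$. Truncating each term at a large level changes the error by as little as we wish and makes $u-v$ bounded. So (13) may be used as an equality.

### B. Pair forces

Fix $i\in J$ and put $f=\partial_iF_J$. For $j\in J\setminus\{i\}$ define

$$g_j(x_i,x_j)=\int_{x_i}^{x_j}\langle\partial_jf\mid X_i=x_i,\,X_j=y\rangle\,dy .$$

Let $g_i(x_i)$ be the conditional mean of $f-\sum_{j\ne i}g_j$ given $X_i=x_i$. Apply (14) first given $X_i$, and then given $(X_i,X_j)$. Writing $T_{ijl}=\partial_i\partial_j\partial_lF_J$, we get

$$\Big\langle\Big(f-\sum_{j\in J}g_j\Big)^2\Big\rangle\le s\sum_{j\ne i}\big\langle(\partial_jf-\partial_jg_j)^2\big\rangle\le s^2\sum_{j,l}\langle T_{ijl}^2\rangle .\tag{23}$$

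Throughout this subsection, $i,j,l$ are distinct labels in $J$.

We now bound $T$ at an arbitrary real point. Let $\nu=|J|$. Since $F_J$ is symmetric, we may place $x_i$ and $x_j$ in the two end positions of $J$, the smaller one first. Then (17) shows that $T_{ijl}=\partial_i\partial_j\partial_lR_J$.

With $\Theta=Co_J\ln^4\nu$, Eq. (20) and Cauchy's estimates give

$$\sum_l|T_{ijl}|\le\Theta\,e^{-|x_i-x_j|/2},\qquad |T_{ijl}-T_{ijl'}|\le\Theta\,|x_l-x_{l'}| .\tag{24}$$

For the first bound, differentiate $\partial_i\partial_jR_J$ in the direction $({\rm sgn}\,T_{ijl})_l$. For the second, note that exchanging $x_l$ and $x_{l'}$ turns $T_{ijl}$ into $T_{ijl'}$, and integrate the fourth derivatives along the segment joining the two configurations.

The first bound alone would give $\sum T_{ijl}^2\le\Theta^2\nu^2$, which is not enough. The second one gains a power of $\nu$.

Cut the line into cells of length $\nu^{-1/3}$. Call a particle *crowded* if its cell holds at least $\nu^{1/3}+2$ particles. If $l$ is crowded, averaging (24) over the labels $l'\ne i,j$ in its cell gives $|T_{ijl}|\le2\Theta\nu^{-1/3}$. Since $T$ is symmetric, the triples with a crowded member contribute at most $2\Theta\nu^{-1/3}\cdot\Theta\nu^2$ to $\sum T_{ijl}^2$.

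The other triples contribute at most $\Theta^2\sum e^{-|x_i-x_j|}$, summed over uncrowded $i$ and $j$. A unit interval holds at most $C\nu^{2/3}$ uncrowded particles, so this is at most $C\Theta^2\nu^{5/3}$. Altogether,

$$\sum_{i,j,l}T_{ijl}^2\le C\,o_J^2\,\nu^{5/3}\ln^8\nu .\tag{25}$$

Now take $n=\lceil s^{-21/20}\rceil+1$ and split the labels into consecutive groups of $n$, the last possibly shorter. For every $i$ in a group we use the same $J$, namely the group enlarged by $n$ labels on each side, within $[1,N]$. Then $\sum_Jo_J^2\le9n\mathcal E$, and (21)–(25) give

$$\langle|u-v|^2\rangle\le C\mathcal E\big(s^2n^{8/3}\ln^8(3n)+s^{-8}e^{-ns/6}\big).$$

Since $s^2n^{8/3}\le Cs^{-4/5}$, this is integrable on $(0,1]$. Hence $H_2\le C\mathcal E$. The upper bound on $V_2$ follows from Pinsker's inequality.

### C. $k$-body forces

Since $H_k\le H_2$, it suffices to prove (8) for $k\ge100$. Take $n=\lceil k/s^2\rceil$ and $J=[i-n,i+n]\cap[1,N]$. Let $b^0$ be the arithmetic progression with the same first and last terms as $b_J$.

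By (19), $\partial_iF(b^0,x_J)$ is a pair force. By (16), the difference

$$f=\partial_iF(b_J,x_J)-\partial_iF(b^0,x_J)$$

satisfies $|f|\le3|J|^2o_J$ for $|{\rm Im}\,x|_\infty<\eta/2$.

Appendix C treats any function $f$ of at most $5k/s^2$ coordinates that is holomorphic and bounded on this domain. It produces a sum $g$ of bounded functions of at most $k-1$ coordinates each, such that

$$\langle|f-g|^2\rangle\le C\,\vartheta^{k/2}\sup|f|^2,\qquad \vartheta\le\min(\vartheta_1,Cs^{1/4}),\tag{26}$$

where $\vartheta_1<1$ depends only on $\Lambda$.

Summing over $i$ and using $\sum_io_J^2\le Cn^2\mathcal E$, we obtain

$$\langle|u-v|^2\rangle\le C\mathcal E\big(k^6s^{-12}\vartheta^{k/2}+s^{-8}e^{-k/(6s)}\big).$$

Since $\vartheta^{k/2}\le Cs^{12}\vartheta_1^{k/2-48}$, the integral over $(0,1]$ is at most $C\mathcal Ee^{-ck}$. This proves (8).

## IV. Lower bounds

All lower bounds come from one window of time $s\in[s_0,s_0+1]$, where $s_0$ is a large constant. In the original variables, this is when a typical fluctuation of a bridge is a fixed fraction of the final spacing.

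### A. Conditioning on the environment of a block

Let $B=[p,q]$ be a block of $n$ labels. Write $x=(y,\omega)$, where $y$ lists the coordinates in $B$ and $\omega$ the others. Define

$$\begin{aligned}\mathcal R&=\{y:\ y_{j+1}-y_j\ge1,\ \ |y_j-\mu_j|\le2Ks,\ \ y_p\ge\mu_p-s/4,\ \ y_q\le\mu_q+s/4\},\\ \Omega&=\{\omega\text{ ordered}:\ |\omega_j-\mu_j|\le s\,{\rm dist}(j,B)/4\ \text{ for all }j\notin B\}.\end{aligned}\tag{27}$$

By (15), on $\mathcal R\times\Omega$ a particle whose label is at distance $\ell$ from $B$ lies at least $\ell s/2$ away from the block.

In Appendix D we show that, if $s_0$ exceeds an absolute constant, every Borel function $f\ge0$ satisfies

$$\langle f(X(s))\rangle\ge e^{-Cn}\inf_{\omega\in\Omega}\int_{\mathcal R}f(y,\omega)\,dy ,\tag{28}$$

where $C$ depends only on $s_0$ and $K$. It therefore suffices to bound $u-v$ from below with the environment frozen.

### B. Pair forces

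Take $B=\{i-1,i,i+1\}$ and the unit cube $\mathcal C\subset\mathcal R$ centred at $(\mu_i-2,\mu_i,\mu_i+2)$. For $y,y'\in\mathcal C$, let $\mathcal Df$ be the alternating sum of $f$ over the eight points whose coordinates are taken from $y$ or $y'$.

The operator $\mathcal D$ annihilates every function that omits one of the three variables. So for any pair force $v$, Eq. (19) gives

$$\mathcal D(u_{i-1}-v_{i-1})=\mathcal D\partial_{i-1}R_B+\sum_{I\supsetneq B}\mathcal D\partial_{i-1}R_I .$$

In the sum we have $r_I\ge s(|I|-3)/2$. By (20), the sum is bounded in modulus by $\sum_jw_{j-i}|\kappa_j|$, with non-negative weights such that $\sum_\ell w_\ell\to0$ as $s_0\to\infty$.

To study the first term, relabel $B$ as $\{1,2,3\}$. Call its two drift gaps $d,d'$ and its two spatial gaps $g,g'$. Then (17) reads

$$U_B=\ln\Big[1-e^{-dg-d'g'}\,\frac{(1-e^{-dg'})(1-e^{-d'g})}{(1-e^{-dg})(1-e^{-d'g'})}\Big].\tag{29}$$

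Since $R_B$ vanishes at $d=d'$, the quotient $R_B/(d'-d)$ is analytic in all its arguments. For $g=g'\to\infty$,

$$\frac{\partial_1^2\partial_2\partial_3R_B}{d'-d}=d^2d'\,e^{-dg-d'g'}\,(1+o(1)).$$

This includes the case $d=d'$, by Cauchy's estimate in $d'$ on a disc of radius $1/g$.

By analyticity, $G=\mathcal D\partial_1R_B/(d'-d)$ does not vanish identically on $\mathcal C\times\mathcal C$, for any $(d,d')\in[1,\Lambda]^2$. It does not depend on $\mu_i$, by translation invariance. By compactness, $G$ is bounded above and $\int G^2$ is bounded below. Hence $|G|\ge c_1$ on a set of measure at least $c_2$, where $c_1,c_2>0$ depend only on $\Lambda$.

Fix $s_0$ so that $\sum_\ell w_\ell\le c_1/2$, and put

$$\gamma_i=\Big(c_1|\kappa_i|-\sum_jw_{j-i}|\kappa_j|\Big)_+ .$$

Young's inequality gives $\sum_i\gamma_i^2\ge c_1^2\mathcal E/4$.

Whenever $|G|\ge c_1$, we have $|u_{i-1}-v_{i-1}|\ge\gamma_i/8$ at one of the eight points. Each of these points is uniformly distributed in $\mathcal C$ when $y$ and $y'$ are. The inequality therefore holds on a subset of $\mathcal C$ of measure at least $c_2/8$. By (28), it holds at $X(s)$ with probability at least some $c_3>0$.

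Now consider

$$Y=\sum_i\gamma_i^2\int_{s_0}^{s_0+1}\mathbf 1\{|u_{i-1}-v_{i-1}|\ge\gamma_i/8\}\,ds .$$

It lies between $0$ and $\sum\gamma_i^2$, and its mean is at least $c_3\sum\gamma_i^2$. So $Y\ge(c_3/2)\sum\gamma_i^2$ with probability at least $c_3/2$. We conclude that every pair force satisfies

$$\mathbb P\Big(\int_0^{s_0+1}|u-v|^2ds\ge c\,\mathcal E\Big)\ge c .\tag{30}$$

With (13), this gives $H_2\ge c\mathcal E$. Appendix E deduces from (30) that $V_2\ge c\min(1,\sqrt{\mathcal E})$, which completes the proof of Result 1.

### C. $k$-body forces

Assume $\mathcal E\ge\varepsilon N$. Call $j$ a *defect* if $|\kappa_j|\ge\kappa_*=\sqrt{\varepsilon/2}$. There are at least $\varepsilon N/(2\Lambda^2)$ defects.

Group them, in order, into batches of $2k+1$. To each batch attach the block $B=[p,q]$ that extends one label beyond it on each side. The sizes of these blocks add up to at most $3N$. So for $k\le cN$ there are at least $cN/k$ blocks of size $n\le Ck$, and their left ends $p$ are distinct. Fix one such block.

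We first compute how the force on particle $p$ responds to particle $q$. Apply (17) to the full system, using the symmetry of $F$ to put $x_p$ and $x_q$ in the end positions. This gives

$$\partial_qu_p=\frac{\phi'(x_p)\,\phi'(x_q)}{4\sinh^2(\psi/2)},\qquad \psi=\ln\frac{h(b^+,x^{(p)})\,h(b^-,x^{(q)})}{h(b^-,x^{(p)})\,h(b^+,x^{(q)})}.\tag{31}$$

Here $b^+$ and $b^-$ are $b$ without its first and its last entry respectively, and $x^{(j)}$ is $x$ without $x_j$. On $\mathcal R\times\Omega$ we have $\phi'\in[1,\Lambda]$ and $\psi\ge x_q-x_p\ge1$.

Expand the four determinants using $\ln h=b\cdot x+\sum_IU_I$. The linear terms add up to

$$S(x)=\sum_{j=p}^{q-1}d_j(x_{j+1}-x_j)=d_{q-1}x_q-d_px_p-\sum_{p<j<q}\kappa_jx_j .$$

The lists $x^{(p)}$ and $x^{(q)}$ differ only in positions $p,\dots,q-1$, so intervals avoiding these positions cancel. The other intervals have $r_I\ge|I|-1$, hence $|U_I|\le-\ln(1-e^{1-|I|})$. Their total contribution is at most $Cn$.

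Let $e_q$ be the $q$-th unit vector and put $f(x)=u_p(x+e_q)-u_p(x)$. Integrating (31) shows that, whenever $x$ and $x+e_q$ lie in $\mathcal R\times\Omega$,

$$e^{-C_1n}\le f(x)\,e^{S(x)}\le e^{C_1n}.\tag{32}$$

The constant $C_1$ depends only on $\Lambda$, and in particular not on $s_0$.

Take $\omega\in\Omega$ and $y\in\mu_B+[-\frac12,\frac12]^n$. For $\sigma\in\{0,1\}^{2k+1}$, indexed by the defects of the batch, let $x^\sigma$ be obtained from $x=(y,\omega)$ by moving each defect $j$ by $-L\sigma_j\,{\rm sgn}\,\kappa_j$. Then

$$S(x^\sigma)\ge S(x)+\kappa_*L|\sigma| .$$

If $s_0\ge4(L+2)$, all the points $x^\sigma$ and $x^\sigma+e_q$ lie in $\mathcal R\times\Omega$.

Thus $f(x^\sigma)$ is sharply peaked at $\sigma=0$. A $k$-body force cannot imitate this, because $g(\sigma)=v_p(x^\sigma+e_q)-v_p(x^\sigma)$ is a polynomial of degree at most $k$ in $\sigma$.

To see the obstruction we use the symmetrisation of Minsky and Papert [13]. The average $\bar g(j)$ of $g$ over $|\sigma|=j$ is a polynomial of degree at most $k$ in $j$. Lagrange's formula gives

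$$\bar g(0)=\sum_{j=k+1}^{2k+1}\ell_j\,\bar g(j),\qquad \sum_j|\ell_j|\le\binom{2k+1}{k}2^k\le8^k .\tag{33}$$

For the corresponding averages of $f(x^\sigma)$, Eq. (32) gives instead

$$\bar f(0)-\sum_j\ell_j\bar f(j)\ge e^{-S(x)}\big(e^{-C_1n}-8^ke^{C_1n-\kappa_*Lk}\big).$$

Since $n\le Ck$, we can choose $L$, depending only on $\varepsilon$ and $\Lambda$, so that the bracket exceeds $\frac12e^{-C_1n}$. We then fix $s_0$. By (15), $S(x)\le Ck$.

Comparing with (33), we find that $|u_p-v_p|\ge e^{-Ck}$ at one of the $2^{2k+2}$ points $x^\sigma$, $x^\sigma+e_q$. Integrating over $y$ gives $\int_{\mathcal R}|u_p-v_p|^2dy\ge e^{-Ck}$, with a larger $C$. By (28), $\langle|u_p-v_p|^2\rangle\ge e^{-Ck}$.

Finally we sum over the $cN/k$ blocks, integrate over $s\in[s_0,s_0+1]$ and use (13). This proves (9).

## V. Relation to other models

**Jastrow wave functions.** The function $h(b,x)$ is a free-fermion Slater determinant with imaginary momenta. For flat $b$ it is a product of pair factors, of the kind studied by Calogero and Sutherland [14]. For general $b$, Eq. (19) writes it as a pair product with many-body corrections, and (20) controls each correction by the local variation of the gaps.

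**Hermitian Brownian motion with drift.** When all particles start at one point, $X(s)$ is the spectrum of a Hermitian Brownian motion with drift ${\rm diag}(b)$ [15]. Flat drifts correspond to the logarithms of the singular values of Brownian motion on $GL_N(\mathbb C)$ [5].

**Mean-field approximations.** The bounds of [8] control the error of a product approximation by mixed second derivatives. Eq. (23) is an analogue one order higher. The additional input here is (25), which holds for every configuration, however dense or irregular.

## VI. Summary and outlook

We have measured the distance between vicious bridges and few-body Langevin equations, under assumptions (4) and (5). For pair forces it is set, up to constants, by the bending energy of the final points. The method of [2] is therefore exact only in the flat geometry, and it can be made asymptotically exact precisely when $\mathcal E\to0$. When $\mathcal E$ is of order $N$, a bounded relative entropy requires forces coupling of order $\log N$ particles, and this many suffice.

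The results have three limitations.

- They concern the structure of the force, not the running time of arbitrary algorithms. The exact force (11) can be evaluated by inverting an $N\times N$ matrix.
- Our pair force is in closed form only for $s\ge1$. At earlier times it is defined through conditional averages.
- The lower bound (9) concerns relative entropy. We have not proved its counterpart in total variation.

It would be interesting to remove the bound on the gap ratio, which excludes final densities that vanish at an edge, and to find the order of $H_k$ for smooth profiles when $k\ge3$.

## Appendix A: Derivation of Eq. (16)

We count zeros with Descartes' rule and the argument principle, in the tradition of Obreschkoff and Voorhoeve [16]. The positivity in (16) is closely related to the monotonicity of ratios of generalised Vandermonde determinants in [17]. We claim no novelty for this appendix.

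Let $f(z)=\sum_{j=0}^nc_je^{\beta_jz}\not\equiv0$ have complex coefficients and gaps $\delta_j=\beta_j-\beta_{j-1}\in(0,2\Lambda]$. We show two facts.

1. The function $f$ has at most $n$ zeros, with multiplicity, in the strip $|{\rm Im}\,z|<\eta$.
2. If it has $n$ zeros there and $c_{j-1}c_j\ne0$, then $\alpha_j=\arg(-c_j/c_{j-1})$ satisfies $|\alpha_j|\le\delta_j\eta$.

Zeros persist under small perturbations, so we may assume that no coefficient vanishes. Choose $\eta'<\eta$ such that $f$ has no zero on the lines ${\rm Im}\,z=\pm\eta'$, and write $\|\cdot\|$ for the distance to $2\pi\mathbb Z$.

On each line, the total variation of $\arg f$ is the integral over $\chi\in[0,\pi)$ of the number of zeros of ${\rm Im}(e^{-i\chi}f)$. By Descartes' rule, this number is at most the number of sign changes of the coefficients ${\rm Im}(e^{-i\chi}c_je^{\pm i\beta_j\eta'})$. Integrating over $\chi$, the variation is at most $\sum_j(\pi-\|\alpha_j\pm\delta_j\eta'\|)$.

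The two vertical sides at infinity contribute $2\eta'\sum_j\delta_j$. The number of zeros between the lines is thus at most

$$n-\frac1{2\pi}\sum_j\big(\|\alpha_j+\delta_j\eta'\|+\|\alpha_j-\delta_j\eta'\|-2\delta_j\eta'\big).$$

Since $2\delta_j\eta'<\pi$, each summand is non-negative, and it vanishes only if $|\alpha_j|\le\delta_j\eta'$. Letting $\eta'\uparrow\eta$ proves both facts.

Now let all coordinates of $x\in\mathbb C^n$ lie in the strip. Coinciding coordinates are treated as multiple zeros, after division by $\Delta(x)$.

**Holomorphy.** If $h(b,x)/\Delta(x)$ vanished, a sum with $n$ terms would have $n$ zeros. This is impossible when the gaps of $b$ are at most $2\Lambda$, so $F$ is holomorphic.

**Upper bound.** Let $b$ have gaps at most $\Lambda$, and let $b^\epsilon=b+\epsilon e_m$ with $\epsilon>0$ small. Consider the sum with frequencies $b_1,\dots,b_n,b_m+\epsilon$ that vanishes at $x_1,\dots,x_n$. By Cramer's rule, its coefficients at $b_m$ and $b_m+\epsilon$ have ratio $-\varrho$, where $\varrho=h(b^\epsilon,x)/h(b,x)$.

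Fact 2 gives $|\arg\varrho|\le\epsilon\eta$, and hence $|{\rm Im}\,\partial_{b_m}F|\le\eta$. The Schwarz lemma in $x_j$ then gives $|M_{jm}|\le8/\pi<3$ for $|{\rm Im}\,x|_\infty<\eta/2$.

**Positivity.** Suppose that $\partial_{x_j}\varrho=0$ at $x$. Regard $[h(b^\epsilon,\cdot)-\varrho(x)h(b,\cdot)]/\Delta(x^{(j)})$ as a function of its $j$-th variable. It is a sum with $n+1$ terms and $n+1$ zeros, namely the other $x_l$ and a double zero at $x_j$. It is not identically zero, because its coefficient at frequency $b_m+\epsilon$ is a minor with gaps at most $2\Lambda$. This contradicts Fact 1.

By Hurwitz's theorem, $M_{jm}=\lim_{\epsilon\to0}\epsilon^{-1}\partial_{x_j}\ln\varrho$ is either zero-free or identically zero. By (12), it equals $1/n$ at $x=0$. It is therefore zero-free, and positive at real points.

**Row sums.** Adding a constant $t$ to all the $b_m$ adds $t\sum_jx_j$ to $F$, so $\sum_mM_{jm}=1$.

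Finally, $\ln(3/|M_{jm}|)$ is positive and pluriharmonic for $|{\rm Im}\,x|_\infty<\eta/2$. For real $x,y$ with $|y|_\infty=\tau\eta/2$ and $\tau\le\frac12$, Harnack's inequality on a complex line gives

$$|M_{jm}(x+iy)|\le3M_{jm}(x)^{1-2\tau}.$$

By concavity, the sum over $m$ is at most $3n^{2\tau}$. This is less than $9$ when $2\tau\le1/\ln(n+2)$.

## Appendix B: Derivation of Eq. (15)

We use the monotone coupling of Corwin and Hammond [18] (see also [6]). It states that non-intersecting bridges confined between a floor and a ceiling are stochastically increasing in their endpoints, in the floor and in the ceiling. By (10), the same holds for our conditioned motions, with drifts in place of final points.

**Lower bound.** Given $X_1$, the paths $X_2,\dots,X_N$ form a system of $N-1$ particles above a floor. Remove the floor, lower the starting points to $a_1,\dots,a_{N-1}$, and lower the drifts to $b_1+1,\dots,b_{N-1}+1$. Each step lowers the system.

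The result is the system with data $(a_j,b_j)_{j<N}$, shifted by $s$. Before the shift, that system dominates $X_1,\dots,X_{N-1}$, which have the same data and the ceiling $X_N$. Hence $\mu_{j+1}\ge\mu_j+s$.

**Upper bound.** Condition on $X_j+X_{j+1}$ and on all other paths. The gap $X_{j+1}-X_j$ is then a Brownian motion of variance $2$ and drift $d_j$, conditioned to stay between $0$ and a ceiling. Removing the ceiling raises it to the solution of

$$dg=d_j\coth(d_jg/2)\,ds+\sqrt2\,dW .$$

This drift is at most $d_j+2/g$, so $\partial_s\langle g^2\rangle\le2d_j\langle g^2\rangle^{1/2}+6$. Therefore $\langle g^2\rangle^{1/2}\le A+\Lambda s+\sqrt{6s}$, which is at most $Ks$ for $s\ge1$.

## Appendix C: Derivation of Eq. (26)

We adapt the interpolation method of Barvinok [19], in which one truncates a Taylor series after a conformal change of variable.

Let $f$ depend on $\nu\le5k/s^2$ coordinates, with $s\le1$, and let $|f|\le1$ for $|{\rm Im}\,x|_\infty<\eta/2$. Put $R=K_1s^{1/4}$, where $K_1$ is a large constant. Call $j$ *bad* if $|x_j-\mu_j|>R$, and let $\nu_b$ be the number of bad labels.

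Define $\Phi(t)$ from $f$ by acting on each variable in turn:

- at a good label, substitute $\mu_j+t(x_j-\mu_j)$;
- at a bad label, take $t$ times the value at $x_j$ plus $1-t$ times the value at $\mu_j$.

Then $\Phi(1)=f(x)$. Moreover $\Phi$ is holomorphic for $|{\rm Im}\,t|<\eta/(2R)$, with $|\Phi|\le(1+2|t|)^{\nu_b}$.

Each operation is the evaluation at $\mu_j$ plus a term that depends only on $x_j$ and vanishes at $t=0$. So the Taylor coefficient of order $m$ of $\Phi$ is a sum of bounded functions of at most $m$ coordinates.

Set $\vartheta=\tanh(\pi R/2\eta)$ and $t(\zeta)={\rm artanh}\,\zeta/{\rm artanh}\,\vartheta$. This maps the unit disc onto the strip above, with $t(0)=0$ and $t(\vartheta)=1$. We have $\vartheta\le\min(\vartheta_1,Cs^{1/4})$, where $\vartheta_1=\tanh(\pi K_1/2\eta)$.

Let $g$ be the Taylor polynomial of degree $k-1$ of $\Phi(t(\zeta))$, evaluated at $\zeta=\vartheta$. On the circle $|\zeta|=\sqrt\vartheta$ we have $|t|\le2/\sqrt\vartheta$. Cauchy's estimate gives

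$$|f-g|^2\le(1-\sqrt{\vartheta_1})^{-2}\,\vartheta^k\,(25/\vartheta)^{\nu_b}.$$

It remains to average the last factor. Let $Z$ be the Euclidean distance from $x-\mu$ to the cube $[-R/2,R/2]^\nu$. It is 1-Lipschitz, and $\nu_b\le4Z^2/R^2$.

For large $K_1$ we have $\vartheta\ge s^{1/4}/2$, and hence $(25/\vartheta)^{\nu_b}\le e^{Z^2/8s}$. The Gaussian tails implied by (14) give $\langle Z^2\rangle\le4\nu s\,e^{-R^2/8s}$. Using (14) once more,

$$\langle e^{Z^2/8s}\rangle\le e^{\langle Z\rangle^2/4s}\,\big\langle e^{(Z-\langle Z\rangle)^2/4s}\big\rangle\le\sqrt2\,\exp\big(5k\,s^{-2}e^{-K_1^2/8\sqrt s}\big)\le\sqrt2\,\exp\big(5k\,e^{-K_1^2/8}\big).$$

On the other hand, $\ln(1/\vartheta)\ge1-\vartheta_1\ge e^{-\pi K_1/\eta}$. For $K_1$ large in terms of $\Lambda$, the average is therefore at most $\sqrt2\,\vartheta^{-k/2}$. This gives (26).

## Appendix D: Derivation of Eq. (28)

Let $B'$ be the set of labels within distance $n$ of $B$. Add to $X_{B'}(s)$ an independent vector uniform in $[-\frac12,\frac12]^{B'}$. The sum has a log-concave density, with mean $\mu_{B'}$ and coordinate variances at most $s+1$.

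By Jensen's inequality, the logarithm of this density at the mean is at least minus its entropy. The entropy is at most that of independent Gaussians of variance $s+1$. Hence

$$\mathbb P\big(|X_j-\mu_j|\le\tfrac12\ \text{ for all }j\in B'\big)\ge[2\pi e(s+1)]^{-3n/2}=:4P_n .$$

By (14), the constraints of $\Omega$ outside $B'$ fail with probability at most $4\sum_{\ell>n}e^{-s\ell^2/32}$. For $s$ above an absolute constant, this is at most $2P_n$ for every $n$.

It follows that, with probability at least $P_n$, the environment lies in $\Omega$ and gives the cube $\mu_B+[-\frac12,\frac12]^n$ a conditional probability of at least $P_n$. Fix such an $\omega$, and let $\rho(y)$ be the conditional density. There is a point $y^0$ of the cube with $\rho(y^0)\ge P_n$.

By (11) and (12),

$$\ln\rho=F(a/s,x)+F(b,x)+2\ln\Delta(x)-|x|^2/2s+\text{const}.$$

The first two terms are convex. On the convex set of points within sup-distance $\frac14$ of $\mathcal R$, the sums $\sum_{l\ne j}(x_j-x_l)^{-2}$ for $j\in B$ are bounded by an absolute constant. So the Hessian of $\ln\rho$ is bounded below there by $-C$. With $G=\nabla\ln\rho(y^0)$, we get on this set

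$$\ln\rho(y)\ge\ln P_n+G\cdot(y-y^0)-Cn .$$

Integrate $\rho$ over the box on which each $y_j-y^0_j$ has the sign of $G_j$ and modulus in $[\frac18,\frac14]$. The integral is at most $1$, which forces $\sum_j|G_j|\le Cn$. The same inequality then gives $\rho\ge e^{-Cn}$ on all of $\mathcal R$, and (28) follows.

## Appendix E: Derivation of the lower bound on $V_2$

Let $\mathbb Q$ be a weak solution with pair force $v$, and suppose $\mathcal E>0$. Put $w=(u-v)\mathbf 1\{|u|+|v|\le L\}$ on ordered configurations, and $w=0$ elsewhere.

By (30), for $L$ large and $\lambda=c\min(1,\sqrt{\mathcal E})\le1$, the process $\mathcal A_s=\lambda^{-2}\int_0^s|w|^2ds'$ reaches $1$ by time $s_0+1$ with $\mathbb P$-probability at least $c$. We stop all processes at the earlier of these two times.

Define

$$\mathcal M_s=\lambda^{-1}\int_0^sw\cdot(dX-v\,ds').$$

Since $X$ is a semimartingale under $(\mathbb P+\mathbb Q)/2$, one version of this integral serves for both laws [20]. Under $\mathbb Q$, $\mathcal M$ is a martingale with bracket $\mathcal A$. Under $\mathbb P$, the same is true of $\mathcal M-\lambda\mathcal A$.

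Let $\mathcal N$ be the standard normal distribution function, and let $\Psi\in[0,1]$ be the final value of $\mathcal N(\mathcal M/\sqrt{2-\mathcal A})$. By Itô's formula, $\Psi$ has mean $\frac12$ under $\mathbb Q$, while under $\mathbb P$

$$\langle\Psi\rangle=\frac12+\lambda\Big\langle\int\mathcal N'\Big(\frac{\mathcal M}{\sqrt{2-\mathcal A}}\Big)\frac{d\mathcal A}{\sqrt{2-\mathcal A}}\Big\rangle .$$

By Doob's inequality, with $\mathbb P$-probability at least $c/2$ the process $\mathcal A$ reaches $1$ while $|\mathcal M|$ stays below a constant. The last average is therefore bounded below by a positive constant, and $\|\mathbb P-\mathbb Q\|_{\rm TV}\ge c\lambda$.

## References

[1] S. N. Majumdar and H. Orland, J. Stat. Mech. P06039 (2015).

[2] J. Grela, S. N. Majumdar and G. Schehr, *Non-intersecting Brownian bridges in the flat-to-flat geometry*, arXiv:2103.02545.

[3] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

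[4] P. Biane, P. Bougerol and N. O'Connell, Duke Math. J. **130**, 127 (2005).

[5] T. Assiotis and Z. S. Mirsajjadi, arXiv:2605.06429.

[6] A. Aggarwal and J. Huang, arXiv:2308.04318.

[7] M. S. Floater, arXiv:2603.19900.

[8] D. Lacker, S. Mukherjee and L. C. Yeung, arXiv:2206.01260; D. Lacker, arXiv:2309.13332.

[9] Harish-Chandra, Amer. J. Math. **79**, 87 (1957); C. Itzykson and J.-B. Zuber, J. Math. Phys. **21**, 411 (1980).

[10] C. Léonard, *Girsanov theory under a finite entropy condition*, arXiv:1101.3958.

[11] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[12] X. Wu, arXiv:2412.17389.

[13] M. Minsky and S. Papert, *Perceptrons* (MIT Press, 1969).

[14] F. Calogero, Lett. Nuovo Cimento **13**, 507 (1975); B. Sutherland, Phys. Rev. Lett. **34**, 1083 (1975).

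[15] T. Assiotis, N. O'Connell and J. Warren, arXiv:1607.07182.

[16] N. Obreschkoff, *Verteilung und Berechnung der Nullstellen reeller Polynome* (Berlin, 1963); M. Voorhoeve, Math. Z. **151**, 277 (1976).

[17] A. Khare and T. Tao, Amer. J. Math. **143**, 1863 (2021).

[18] I. Corwin and A. Hammond, Invent. Math. **195**, 441 (2014).

[19] A. Barvinok, *Combinatorics and Complexity of Partition Functions* (Springer, 2016).

[20] P. Protter, *Stochastic Integration and Differential Equations*, 2nd ed. (Springer, 2004).
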